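# Gradually Releasing a Private Number under Value-Dependent Privacy Levels

Claude

*Autonomous unpublished manuscript*

## 1 Background and Problem Motivation

The values of a private quantity are rarely equally sensitive. A driver may want more protection on the stretch of road near her home than elsewhere. A household may mind revealing a meter reading near zero, which signals an empty house, more than it minds revealing a large one. Metric differential privacy [3] expresses such preferences through a privacy level $\epsilon(u)$ that depends on the private value $u$ [4], [5].

Preferences also change over time. Koufogiannis, Han, and Pappas [1], [2] showed that a constant level can be raised any number of times at no cost: their lazy Markov process makes every response as accurate as a one-shot Laplace response. They proposed selling data in installments and conjectured that gradual release is intrinsic to differential privacy. Later work covers accuracy-first analysis [6], Gaussian noise [7], and releases in arbitrary order [8], and shows that some noise families cannot be coupled additively [9]. In these works the privacy parameter does not depend on the private value, while in [4], [5] it does not change over time.

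We ask what happens when the owner relaxes privacy more at some values than at others. For example, she may sell better resolution along a highway while keeping her neighborhood as protected as before. We are not aware of earlier work on this question.

Standard tools give two baselines. If levels grow by at most a factor $R$, repeating the first response keeps the mean-squared error, measured in the current privacy metric, within $2R^2$. Alternatively, $m$ relaxations can be treated as a stream under continual observation. The binary tree mechanism [10], [11] then gives error $O(\log^3 m)$, an order recently proved optimal for general streams under pure differential privacy [12].

In this work, we answer the question for one real private value under pure metric privacy. First, we characterize the relaxations that cost nothing. A nontrivial one is free exactly when the inverse hyperbolic tangent of the ratio of the two levels is 1-Lipschitz in the new metric. Second, we prove that the optimal error for the worst schedule of relaxations is $\Theta(\log\min\{m,R\})$, whereas a single release has error $2$. Thus, in this setting, the conjecture fails even up to constant factors, yet the cost is well below both baselines.

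## 2 Main Results

A *profile* is a locally integrable function $\epsilon:\mathbb R\to(0,\infty)$ whose integral over each half-line diverges. It defines

$$F(u)=\int_0^u\epsilon,\qquad d(u,u')=|F(u)-F(u')|.$$

A mechanism with output laws $\mathbb P_u$ is *$\epsilon$-private* if $\mathbb P_u(S)\le e^{d(u,u')}\,\mathbb P_{u'}(S)$ for all $u,u'$ and all events $S$. The *error* of a real response $Y$ is $\sup_u\mathbb E_u\,d(Y,u)^2$. For constant $\epsilon$, this is $\epsilon^2$ times the worst-case mean-squared error.

Let $V$ have density $\lambda(x)=\frac12e^{-|x|}$. The *Laplace response* $F^{-1}(F(u)+V)$ is $\epsilon$-private and has error $2$, which is optimal by Lemma 4 below.

A *schedule* is a sequence of profiles $\epsilon_1\le\dots\le\epsilon_m$, with associated $F_t$ and $d_t$. It has *range at most $R$* if $\epsilon_m\le R\epsilon_1$. We consider composite mechanisms $(Y_1,\dots,Y_m)$, not necessarily additive, and use the following terms:

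- The mechanism is *gradual* if each prefix $(Y_1,\dots,Y_t)$ is $\epsilon_t$-private.
- Its *error* is $\max_t\sup_u\mathbb E_u\,d_t(Y_t,u)^2$. A gradual mechanism with error $2$ is *lossless*.

The first result concerns a single relaxation.

**Theorem 1.** *Let $\epsilon_1\le\epsilon_2$ be profiles and $r=\epsilon_1/\epsilon_2$. A lossless mechanism exists if and only if, after modifying $r$ on a null set, either $r\equiv1$, or $r<1$ and*

$$|\operatorname{artanh}r(u)-\operatorname{artanh}r(u')|\le d_2(u,u')\quad\text{for all }u,u'.\tag{1}$$

*In that case, put $\dot r=dr/dF_2$, with $\dot r=0$ where it is undefined, and let $E$ be a standard exponential variable. The following mechanism is lossless: $Y_2$ is the Laplace response for $\epsilon_2$ and, given $Y_2=y$,*

$$Y_1=\begin{cases}y&\text{with probability }r(y)^2,\\ F_1^{-1}(F_1(y)+E)&\text{with probability }\tfrac12\big(1-r(y)^2-\dot r(y)\big),\\ F_1^{-1}(F_1(y)-E)&\text{with probability }\tfrac12\big(1-r(y)^2+\dot r(y)\big).\end{cases}\tag{2}$$

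For constant levels, (2) is the joint law of [1]. In general the lazy atom survives and the jumps become asymmetric.

Condition (1) is restrictive. A relaxation that leaves some interval untouched, but not the whole line, is never lossless. Neither is one whose ratio $r$ has a jump. As a positive example, the profile $a/(1+|u|)$ can be relaxed losslessly to a constant level $c$ exactly when $c^2\ge a^2+a$.

**Corollary 2.** *A schedule has a lossless mechanism if and only if every consecutive pair satisfies the condition of Theorem 1. The mechanism can be taken to be Markov given $u$, with a transition from $Y_t$ to $Y_{t+1}$ that depends only on $u$, $\epsilon_t$, and $\epsilon_{t+1}$.*

The second result determines the cost for arbitrary schedules.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all $m\ge2$ and $R\ge2$.*

*(a) For some schedule with $m$ steps and range at most $R$, every gradual mechanism has error at least $c_1\ln\min\{m,R\}$, even if it knows the schedule in advance.*

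*(b) Every schedule of range at most $R$ has a gradual mechanism with error at most $c_2\ln R$, whose step $t$ needs no knowledge of the schedule beyond $R$ and $\epsilon_1,\dots,\epsilon_t$.*

*(c) Every schedule with $m$ steps, of any range, has a gradual mechanism with error at most $c_2\ln m$. This mechanism uses the whole schedule in advance.*

The schedule in (a) takes only two level values and relaxes each point at most once. Its proof uses privacy only between integers, so it also applies to counts. The constructions in Theorem 1 and in (b), (c) extend to $\mathbb R^n$ with one schedule per coordinate and the sum of the metrics, by treating coordinates independently.

Our constants $c_1$ and $c_2$ are far apart, and the mechanisms in (b), (c) are meant to settle the order of the error, not to be deployed. We do not know whether (c) holds without advance knowledge of the schedule.

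## 3 Proofs

For any profile $w$, the change of variable $u\mapsto\int_0^uw$ is a homeomorphism that preserves null sets in both directions. It replaces each profile $\epsilon$ by $\epsilon/w$, and it preserves privacy and error. We use it freely.

### 3.1 A Single Release

Optimality properties of Laplace and geometric noise are well known [2], [13], [14]. We need the equality case, which we obtain by a comparison of tails in the spirit of Lehmann [15]. We use the following consequence of Stein's theorem [16]: *if $V$ has a density, mean zero, and a finite third absolute moment, then no function of $u+V$ has mean-squared error below $\mathbb EV^2$ at every $u$.*

**Lemma 4.** *An $\epsilon$-private response $Y$ with error at most $2$ has, for every $u$, the law of the Laplace response.*

*Proof.* Assume $\epsilon\equiv1$, and let $\Lambda$ be the distribution function of $V$. Thus $\Lambda^{-1}(p)$ equals $\ln 2p$ for $p\le\frac12$ and $-\ln2(1-p)$ for $p\ge\frac12$. Put $H_\theta(u)=\mathbb P_u(Y>\theta)$. Privacy, applied to this event and its complement, shows that $u\mapsto\Lambda^{-1}(H_\theta(u))$ is 1-Lipschitz or identically $\pm\infty$.

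Since $H_\theta$ decreases with $\theta$, it follows that $h(\theta)=\theta-\Lambda^{-1}(H_\theta(\theta))$ is nondecreasing. Define $\varphi(y)=\sup\{\theta:h(\theta)<y\}$. The Lipschitz property gives

$$\begin{aligned}\mathbb P(\varphi(u+V)>\theta)&\le\mathbb P(u+V>h(\theta))\le\mathbb P_u(Y>\theta)&&\text{for }\theta\ge u,\\ \mathbb P(\varphi(u+V)<\theta)&\le\mathbb P(u+V\le h(\theta))\le\mathbb P_u(Y\le\theta)&&\text{for }\theta\le u.\end{aligned}\tag{3}$$

Integrating against $2|\theta-u|\,d\theta$ yields $\mathbb E(\varphi(u+V)-u)^2\le\mathbb E_u(Y-u)^2\le2$.

If $\varphi(y)\ne y$ on a set of positive measure, strict convexity shows that the estimator $(\varphi(y)+y)/2$ has mean-squared error below $2$ at every $u$. This contradicts Stein's theorem. Hence $\varphi(y)=y$ almost everywhere. So (3) holds with equality for almost every $\theta$, and $Y$ is distributed as $u+V$. ∎

### 3.2 Lossless Relaxations

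*Proof of Theorem 1.* Change variable so that $\epsilon_2\equiv1$. Then $F_1'=r$ and $\dot r=r'$. The stated condition is equivalent to

$$r\text{ is locally Lipschitz and }|r'|\le1-r^2\text{ a.e.}\tag{4}$$

Indeed, under (4), Grönwall's inequality applied to $1-r$ shows that $r\equiv1$ or $r<1$ everywhere. In the second case, (4) says that $|(\operatorname{artanh}r)'|\le1$.

*Necessity.* By Lemma 4, both responses of a lossless mechanism are Laplace responses. Fix a Borel set $S$. For rational $u$, let $q_u$ and $\bar q_u$ be the densities of the measures $A\mapsto\mathbb P_u(Y_1\in S,Y_2\in A)$ and $A\mapsto\mathbb P_u(Y_1\notin S,Y_2\in A)$. They sum to $\lambda(y-u)$.

The pair $(Y_1,Y_2)$ is $\epsilon_2$-private. So for almost every $y$ we have $q_u(y)\le e^{|u-u'|}q_{u'}(y)$ for all rational $u,u'$, and likewise for $\bar q$. Both functions therefore extend continuously to real $u$, and

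$$q_u(y)\ge e^{-|u-y|}q_y(y),\qquad\bar q_u(y)\ge e^{-|u-y|}\bar q_y(y).$$

The sum of these inequalities is an equality, so each one is. Consequently, $g(u)=\mathbb P_u(Y_1\in S)$ equals $\lambda*\kappa$, where $\kappa(y)=2q_y(y)\in[0,1]$. Since $\lambda-\lambda''=\delta_0$, the derivative $g'$ is Lipschitz and $g-g''=\kappa\ge0$.

Take $S=(a,\infty)$. For $u<a$ we have $g(u)=\frac12e^{F_1(u)-F_1(a)}$. Thus $r$ has a locally Lipschitz version on $(-\infty,a)$, and $1-r^2-r'\ge0$ there. Similarly, $S=(-\infty,a)$ gives $1-r^2+r'\ge0$ on $(a,\infty)$. Since $a$ is arbitrary, (4) follows.

*Sufficiency.* Under (4), the probabilities in (2) are nonnegative and sum to one. The Laplace response for $\epsilon_1$ has density $p(x|u)=r(x)\lambda(F_1(x)-F_1(u))$. For fixed $x$, we have $\partial_up=r(u)\operatorname{sgn}(x-u)\,p$. Hence, as distributions in $u$,

$$p-\partial_u^2p=r(x)^2\delta_x+\big(1-r(u)^2-r'(u)\operatorname{sgn}(x-u)\big)p.$$

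Since $p$ is bounded, convolving with $\lambda$ gives

$$p(x|u)=r(x)^2\lambda(x-u)+\int\lambda(y-u)\big(1-r(y)^2-r'(y)\operatorname{sgn}(x-y)\big)\,p(x|y)\,dy.$$

The right side is the density of $Y_1$ under (2). So both responses are Laplace responses. The pair is a post-processing of $Y_2$, and hence is $\epsilon_2$-private. ∎

*Proof of Corollary 2.* Any consecutive pair of responses of a lossless mechanism is lossless, which gives necessity. Conversely, draw $Y_m$ as a Laplace response and apply (2) backwards. Every $Y_t$ is then a Laplace response, and $(Y_1,\dots,Y_t)$ is a post-processing of $Y_t$. The reversal of this Markov chain is Markov. Its transitions are determined by the laws of consecutive pairs. ∎

### 3.3 The Lower Bound

The idea is to make the relaxed part of an interval behave like the stack of a depth-first search. An old stack entry must serve many later configurations, but the likelihood ratio across it is a martingale with limited quadratic variation. We use the classical encoding of tree ancestry by two preorders. Lower bounds for continual counting [12] also use martingales on trees, with different instances.

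*Proof of Theorem 3(a).* If $\min\{m,R\}<16$, Lemma 4 suffices. Otherwise, let

$$L=\lfloor\log_4\min\{m,R\}\rfloor-1\ge1,\qquad\eta=\frac1{10\sqrt L}.$$

We prove that the error is at least $L/800$.

*The schedule.* Take the complete binary tree of depth $L$, which has $N=2^{L+1}-2$ non-root nodes. Note that $N+1\le m$ and $N/R\le1/(4L)$. For each node $v$, define:

- $\tau_v$, its rank in the preorder that visits left children first, with the root at $1$;
- $x_v$, its rank in the preorder that visits right children first, with the root at $0$;
- $\sigma_v$, the largest value of $\tau$ in its subtree.

Call $[\tau_v,\sigma_v]$ the *lifetime* of $v$. Let $\epsilon_t=\eta$ on the intervals $(x_v-1,x_v]$ of the non-root nodes with $\tau_v\le t$, and let $\epsilon_t=\eta/R$ elsewhere.

Let $v$ have parent $p$. Then $(x_p,x_v]$ consists of the interval of $v$ and, if $v$ is a left child, the intervals of its sibling's subtree. The latter are relaxed only after step $\sigma_v$. Hence

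$$d_t(x_p,x_v)\le\frac{\eta}{4L}\quad(t<\tau_v),\qquad d_t(x_p,x_v)\le\frac{5\eta}4\quad(t\le\sigma_v).\tag{5}$$

For a leaf $v$, the intervals of its $L$ non-root ancestors, including $v$ itself, are relaxed by step $\sigma_v$. So

$$d_{\sigma_v}(0,x_v)\ge L\eta.\tag{6}$$

*Likelihood ratios.* Fix a gradual mechanism. Let $Z_v(t)$ be the density of the law of $(Y_1,\dots,Y_t)$ under $x_v$ with respect to its law under $0$. This is a bounded $\mathbb P_0$-martingale in $t$, and so is $D_v=Z_v-Z_p$. Write $\|\cdot\|$ for the norm of $L^2(\mathbb P_0)$.

Privacy gives $|D_v(t)|\le(e^{d_t(x_p,x_v)}-1)Z_p(t)$. Also, $\|Z_p(t)\|$ is nondecreasing in $t$, and $e^x-1\le1.2x$ on $[0,\frac18]$. Thus (5) implies

$$\|D_v(\tau_v-1)\|\le\frac{0.3\,\eta}L\|Z_p(\sigma_p)\|,\qquad\|D_v(\sigma_v)\|\le1.5\,\eta\,\|Z_p(\sigma_p)\|.\tag{7}$$

Let $A_k$ be the average of $\|Z_v(\sigma_v)\|^2$ over the nodes of depth $k$, so that $A_0=1$. We show by induction that $A_k\le2$ for all $k\le L$.

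Choose $v$ uniformly at depth $k$, and let $v_i$ be its ancestor at depth $i$. Put $s_j=\tau_{v_j}-1$ for $1\le j\le k$, and $s_{k+1}=\sigma_v$. Then

$$Z_v(\sigma_v)-1=\sum_{i=1}^kD_{v_i}(s_i)+\sum_{j=1}^k\sum_{i=1}^j\Delta_{ij},\qquad\Delta_{ij}=D_{v_i}(s_{j+1})-D_{v_i}(s_j).\tag{8}$$

Write $\|\cdot\|_*$ for the $L^2$ norm over both $\mathbb P_0$ and the choice of $v$. By (7) and the induction hypothesis, the first sum has norm at most $0.3\sqrt2\,\eta$.

The steps in $(s_j,s_{j+1}]$ belong to the lifetime of $v_j$. Given $v_i$, the node $v_j$ is uniform among $2^{j-i}$ descendants, whose lifetimes are disjoint and lie inside that of $v_i$. Orthogonality of martingale increments and (7) therefore give

$$\|\Delta_{ij}\|_*^2\le2^{i-j}\|D_{v_i}(\sigma_{v_i})\|_*^2\le2^{i-j}\cdot2\,(1.5\eta)^2.$$

Hence $\|\sum_{i\le j}\Delta_{ij}\|_*\le1.5\sqrt2\,\eta/(1-2^{-1/2})\le7.3\,\eta$. For each fixed $v$, the inner sums in (8) for different $j$ are orthogonal. It follows that

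$$\sqrt{A_k-1}=\|Z_v(\sigma_v)-1\|_*\le0.3\sqrt2\,\eta+7.3\,\eta\sqrt k\le8\eta\sqrt L<1,$$

which completes the induction.

*Conclusion.* Some leaf $v$ has $\|Z_v(\sigma_v)-1\|\le1$. At step $t=\sigma_v$, the transcripts under $0$ and $x_v$ are then within total variation distance $\frac12$. By (6), every $y$ satisfies $d_t(y,0)^2+d_t(y,x_v)^2\ge(L\eta)^2/2$. Integrating against the minimum of the two laws, whose mass is at least $\frac12$, gives

$$\mathbb E_0\,d_t(Y_t,0)^2+\mathbb E_{x_v}d_t(Y_t,x_v)^2\ge\frac{(L\eta)^2}4=\frac L{400}.\qquad∎$$

### 3.4 The Upper Bounds

The mechanism collects privacy budget in small buckets and spends each full bucket on one randomized bit. No budget is spent twice. The buckets are arranged as in McCreight's priority search tree [17], so that only logarithmically many relevant buckets straddle the ends of an interval.

*Proof of Theorem 3(b) and (c).* Let $K=R$ in case (b) and $K=em$ in case (c). Set

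$$\ell=\lceil\log_22K\rceil\ge2,\qquad B=2^\ell,\qquad b=\ell^{-1/2},\qquad\rho=128\,\ell b.$$

Write $\mu_t(I)=\int_I\epsilon_t$. We construct a gradual mechanism with error $O(\ell)$.

*Step 1: cells.* Let $\mathcal P_1$ partition $\mathbb R$ into half-open intervals of $\mu_1$-mass $\rho$. Obtain $\mathcal P_t$ by cutting each $I\in\mathcal P_{t-1}$ into $\lfloor\mu_t(I)/\rho\rfloor$ intervals of equal $\mu_t$-mass. The partitions are nested, and every *cell* $I\in\mathcal P_t$ satisfies $\rho\le\mu_t(I)<2\rho$.

*Step 2: a coordinate in which profiles are flat on cells.* We find a profile $w$ such that

$$\frac{\epsilon_t}{w}\le K\,\frac{\mu_t(I)}{\int_Iw}\quad\text{on }I,\qquad\text{for all }t\text{ and }I\in\mathcal P_t.\tag{9}$$

In case (b), $w=\epsilon_1$ works, because $1\le\epsilon_t/w\le R$. In case (c), set $w_0=\epsilon_1$,

$$w_t=w_{t-1}+\frac1m\sum_{I\in\mathcal P_t}\frac{\int_Iw_{t-1}}{\mu_t(I)}\,\epsilon_t\mathbf 1_I,$$

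and $w=w_m$. A cell $I\in\mathcal P_t$ is a union of cells at every later step. Hence $\int_Iw=(1+\frac1m)^{m-t+1}\int_Iw_{t-1}\le e\int_Iw_{t-1}$. On $I$, this gives

$$w\ge w_t\ge\frac{\epsilon_t\int_Iw}{em\,\mu_t(I)},$$

which is (9).

Change variable so that $w\equiv1$. Then, on each cell of $\mathcal P_t$, the profile $\epsilon_t$ is at most $K$ times its average.

*Step 3: buckets.* Slice the profiles into *layers*

$$f_{k,t}=\big(\min\{\epsilon_t,B^{k+1}\}-B^k\big)_+\qquad(k\in\mathbb Z),\qquad f_{k,0}=0.$$

These are nondecreasing in $t$, and $\sum_kf_{k,t}=\epsilon_t$. For layer $k$, tile the line with *roots* of length $\rho B^{1-k}$, and subdivide each root dyadically down to depth $6\ell$.

Every node of this forest stores a nonnegative function supported on its interval, called its *content*. The content is initially zero and has integral at most $b$. The node is *full* when the integral equals $b$.

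At step $t$, each root receives the restriction of $f_{k,t}-f_{k,t-1}$ to its interval. A node that receives a function $f$ adds $\alpha f$ to its content, with $\alpha\in[0,1]$ as large as its capacity allows. It passes the restrictions of $(1-\alpha)f$ to its two children.

Nodes of depth $6\ell$ never overflow, because the total amount they can receive is at most

$$\rho B^{1-k}2^{-6\ell}\cdot B^{k+1}=128\,\ell\,16^{-\ell}\,b\le b.$$

Thus, after step $t$, the contents of layer $k$ sum to $f_{k,t}$ almost everywhere.

*Step 4: after step $t$, every cell $I\in\mathcal P_t$ contains at least $\ell$ full nodes.* Let $a=\mu_t(I)/|I|$, and choose the integer $n$ with $B^n\le a/2<B^{n+1}$. On $I$ we have $\epsilon_t\le Ka<B^{n+2}$, so the layers above $n+1$ vanish there. The layers below $n$ sum to at most $B^n\le a/2$. Hence some $k\in\{n,n+1\}$ satisfies

$$\int_If_{k,t}\ge\rho/4=32\,\ell b.$$

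Moreover, $|I|=\mu_t(I)/a<\rho B^{-n}\le\rho B^{1-k}$, so $I$ contains no root of layer $k$.

Let $n_I$ be the number of full nodes of layer $k$ contained in $I$. At most $2(6\ell+1)$ nodes of this layer overlap $I$ without being contained in it. Call these *boundary nodes*. Each has at most one child contained in $I$.

A nonempty node contained in $I$ has a full parent, which is either contained in $I$ or is a boundary node. Thus at most $2n_I+4(6\ell+1)$ nonempty nodes overlap $I$, and each holds at most $b$. Therefore $32\ell\le2n_I+24\ell+4$, so $n_I\ge\ell$.

*Step 5: privacy.* When a node becomes full, with content $g$, it emits one independent bit $\xi\in\{-1,1\}$ with mean

$$\mathbb E_u\xi=\frac13\Big(2\int_{-\infty}^ug-b\Big)\in\Big[-\frac b3,\frac b3\Big].$$

Both values of $\xi$ have probability at least $\frac13$, and these probabilities have derivatives $\pm g(u)/3$. So the log-likelihood of $\xi$ changes by at most $\int_u^{u'}g$ between $u<u'$.

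The contents of all nodes sum to $\epsilon_t$. Hence every finite family of the bits emitted by step $t$ is $\epsilon_t$-private. By the monotone class theorem, so is the whole countable family. The responses $Y_1,\dots,Y_t$ defined next are functions of these bits, so the mechanism is gradual.

*Step 6: accuracy.* List the cells of $\mathcal P_t$ from left to right as $(I_j)_{j\in\mathbb Z}$. In each $I_j$, select $\ell$ full nodes by a fixed rule, and let $T_j$ be the sum of their bits. Define $S_j$, up to an additive constant, by $S_j-S_{j-1}=T_j$. Let $J$ be the smallest maximizer of $S_j$, and let $Y_t$ be the right endpoint of $I_J$.

For the analysis, shift the indices so that $u\in I_0$. The selected bits have mean $b/3$ in cells with $j<0$, and mean $-b/3$ in cells with $j>0$. So $S_j\to-\infty$ as $|j|\to\infty$, and $J$ exists almost surely. Since $\ell b^2=1$, Hoeffding's inequality gives, for $j\ge0$,

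$$\begin{aligned}\mathbb P_u(J=j)&\le\mathbb P_u(T_1+\dots+T_j\ge0)\le e^{-j/18},\\ \mathbb P_u(J=-1-j)&\le\mathbb P_u(T_{-j}+\dots+T_{-1}\le0)\le e^{-j/18}.\end{aligned}$$

In either event, $d_t(Y_t,u)\le2\rho(j+1)$. As $\rho^2=128^2\ell$, we conclude that

$$\mathbb E_u\,d_t(Y_t,u)^2\le8\rho^2\sum_{j\ge0}(j+1)^2e^{-j/18}=O(\ell)=O(\ln K).$$

Finally, in case (b), the coordinate, cells, and buckets at step $t$ depend only on $R$ and $\epsilon_1,\dots,\epsilon_t$. ∎
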